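# The Piecewise Analytic Activation Functions with Which Two-Layer Nets Classify CoRD Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shonkwiler proved that every convex recursive deletion (CoRD) region is implementable by a two-layer net of threshold neurons. We determine which piecewise analytic activation functions can replace the threshold function on compact sets of inputs. Any activation with a jump can. For a continuous activation the answer depends on its *onsets*, the one-input nets that vanish on an interval and then leave zero. In dimension at least two, an onset is necessary and sufficient for the exact classification of all closed CoRD regions whose polytopes are strictly nested. In dimension at least four, onsets of arbitrarily high order are necessary and sufficient for every nest to have a net that vanishes on the boundaries of its polytopes and has the correct strict sign elsewhere. Both conditions are sufficient in every dimension. ReLU satisfies only the first, ELU and softsign satisfy both, and the logistic function satisfies neither.

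## §1 Introduction

Fix a function $\sigma:\mathbb R\to\mathbb R$, called the activation. A two-layer net with this activation, or *$\sigma$-net*, computes a finite sum

$$f(x)=c_0+\sum_j c_j\,\sigma(w_j\cdot x-\theta_j),\qquad x\in\mathbb R^n,$$

and accepts $x$ when $f(x)\ge0$. It *implements* a region $S$ on a set $X$ if the accepted points of $X$ are exactly those of $S\cap X$. The classical activation is the threshold function $s_0$, which is $1$ for $t\ge0$ and $0$ otherwise.

Unless stated otherwise, $\sigma$ is *piecewise analytic*. This means that it has a locally finite set of breakpoints, at which it is right continuous, and that on each complementary interval it agrees with a function analytic near the closure of that interval. Examples are $s_0$, the ReLU $t_+=\max(t,0)$, its powers, ELU, softsign and the logistic function.

A convex polytope is a finite intersection of open or closed half-spaces. A nest $C_1\supset\dots\supset C_p$ of convex polytopes determines the *CoRD region*

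$$S=(C_1\setminus C_2)\cup(C_3\setminus C_4)\cup\cdots,\qquad C_{p+1}=\emptyset .$$

The main theorem of Shonkwiler [9], found independently by Zwietering, Aarts and Wessels [10], says that **every CoRD region is implemented on $\mathbb R^n$ by an $s_0$-net**. A constructive version appears in [2], and Mayoraz [6] showed that only the essential hyperplanes of the region are needed. Further criteria in the plane are given in [3] and [1]. All of these results concern threshold neurons.

Much less is known for other activations. By the theorem of Leshno, Lin, Pinkus and Schocken [4], any continuous non-polynomial activation separates disjoint compact sets, but this does not help when the two classes touch. The closest work we know is that of Schicho, Tewari and Warren [8] on the sets $\{f>0\}$ of ReLU nets. They characterize the planar cones of this form, give a necessary local condition in all dimensions, and construct examples such as the triangle. The difficulty is that a continuous net must be exactly zero along every facet between the classes, and a neuron introduced for one facet disturbs the others.

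In this paper we extend the CoRD theorem to piecewise analytic activations, on compact sets of inputs, and find where it stops being true (Main Theorem, §3). Activations with a jump reduce easily to [9]. The continuous ones fall into three classes.

* With no onset, a net cannot implement even a square.
* With onsets of bounded order, nets handle strict nests of any length in any dimension, but not all nests once $n\ge4$.
* With onsets of unbounded order, nets classify every CoRD region correctly at each point off the boundaries of its polytopes.

For several standard activations, and bounded nests, the constructions work on all of $\mathbb R^n$ (Corollary A). Corollary B shows that the exceptional boundary points cannot be avoided, and that ReLU fails on a non-strict nest in $\mathbb R^3$ even if null sets are ignored. Our nets are finite but far larger than those of [9], and we make no claim of economy.

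## §2 Onsets and Differences

In this section $\sigma$ is continuous, so every one-input $\sigma$-net is continuous and piecewise analytic. If $\rho$ is such a net, then every $\rho$-net is a $\sigma$-net.

**Definition.** An *onset* of $\sigma$ is a one-input $\sigma$-net $\rho$ such that, for some $\delta>0$,

$$\rho=0\ \text{ on }[-\delta,0],\qquad \rho(t)=\sum_{j\ge k}a_jt^j\ \text{ on }[0,\delta],\qquad a_k>0 .$$

The series is its *germ*, and the integer $k\ge1$ is its *order*.

Write $\nabla_hg(t)=g(t)-g(t-h)$. For a list $h=(h_1,\dots,h_r)$ write $\nabla_h=\nabla_{h_1}\cdots\nabla_{h_r}$. The empty list gives the identity.

**Lemma 1.**

(a) *Suppose a one-input net $g$ equals a polynomial $P$ just left of $t_0$ and an analytic function $Q\ne P$ just right of $t_0$. Then $\pm(Q-P)(t_0+t)$ is the germ of an onset. In particular, $\sigma$ has an onset if and only if some one-input net vanishes on an interval but not identically.*

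(b) *If the germ of an onset has $a_k\neq0$, then $\sigma$ has an onset of order $k$. If the germ is a polynomial of degree $k$, then on each bounded interval $t_+^k$ coincides with a $\sigma$-net.*

(c) *If all onsets have order at most $k$, then every one-input net that vanishes on an interval is piecewise polynomial of degree at most $k$.*

**Proof.** (a) Choose a positive integer $r>\deg P$ and a small $h>0$. For $|t|<h$, all the points $t_0+t-jh$ with $1\le j\le r$ lie where $g=P$. Since $\nabla_h^rP=0$, we get $\nabla_h^rg(t_0+t)=(g-P)(t_0+t)$. For the last assertion, take $P=0$ at an endpoint of a maximal interval of zeros, reflecting $t$ if necessary.

(b) Replacing $\rho(t)$ by $\rho(2t)-2^j\rho(t)$ preserves vanishing just left of $0$ and multiplies $a_l$ by $2^l-2^j$. Do this for $j=1,\dots,k-1$ and normalize. The result has order $k$. If the germ had degree $k$, the result equals $t_+^k$ near $0$, and dilation enlarges this neighborhood at will.

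(c) Move right from the interval of zeros, one breakpoint at a time. By (a) and (b), each piece differs from the previous one by a polynomial of degree at most $k$. Reflect to move left. ∎

If $g^{(r-1)}$ is Lipschitz on an interval containing the points involved, then

$$\nabla_hg(t)=\int_0^{h_1}\!\!\cdots\!\int_0^{h_r}g^{(r)}(t-\tau_1-\dots-\tau_r)\,d\tau .\tag{2.1}$$

We write $A\lesssim B$ for an inequality up to a positive constant factor, and $A\asymp B$ when it holds both ways.

**Lemma 2.** *Let $g(t)=t_+^q$ with $q>r$, and let $h_1,\dots,h_r\ge0$. Then $\nabla_hg(t)=0$ for $t\le0$, and*

$$\nabla_hg(t)\asymp t^{q-r}\prod_{j=1}^r\min(h_j,t)\qquad(t>0),\tag{2.2}$$

*with constants depending only on $q$ and $r$.*

**Proof.** The case $r=0$ is trivial. Otherwise the integrand in (2.1) is a constant times $(t-\sum\tau_j)_+^{q-r}$. This vanishes unless all $\tau_j<t$, and it is at most $t_+^{q-r}$. For $t>0$ it is at least $(t/2)^{q-r}$ when all $\tau_j\le\min(h_j,t)/(2r)$. ∎

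The next lemma supplies our obstructions. A *crease* of a net is a hyperplane on which the argument of a neuron with $w_j\ne0$ equals a breakpoint. The creases form a locally finite family, and the net is analytic off them.

**Lemma 3.** *Let $g$ be a $\sigma$-net on $\mathbb R^3$ whose derivatives of order $k+1$ vanish off its creases. Suppose $g=0$ on the rectangles*

$$\{x_1=ix_2,\ 0\le x_1\le1,\ |x_3|\le1\},\qquad i=1,\dots,k+1 .\tag{2.3}$$

*Then for any $z,z'\in[-1,1]$ outside a certain finite set, $g(x_1,x_2,z)=g(x_1,x_2,z')$ for all $(x_1,x_2)$ near the origin.*

**Proof.** Exclude the finitely many $z$ for which $(0,0,z)$ lies on a crease of a neuron that depends on $x_3$. In the difference

$$D(x_1,x_2)=g(x_1,x_2,z)-g(x_1,x_2,z')$$

the neurons independent of $x_3$ cancel, so $D$ is analytic near the origin. There its derivatives of order $k+1$ vanish off finitely many lines, so it is a polynomial of degree at most $k$. This polynomial is divisible by each of the $k+1$ forms $x_1-ix_2$, and is therefore zero. ∎

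## §3 Nets Corresponding to CoRD Regions

From now on a *nest* consists of closed convex polytopes $C_1\supset\dots\supset C_p$, possibly unbounded. Put $C_0=\mathbb R^n$ and $C_{p+1}=\emptyset$. The nest is *strict* if $C_{i+1}\subset\operatorname{int}C_i$ for all $i$. Its *shells* are

$$T_i=\operatorname{int}C_i\setminus C_{i+1},\qquad 0\le i\le p .$$

The shells and the set $Z=\partial C_1\cup\dots\cup\partial C_p$ partition $\mathbb R^n$.

**Definition.** A net $f$ *traces* the nest on $X$ if, within $X$, it is zero on $Z$, positive on the odd shells, and negative on the even shells.

Such a net implements on $X$ the closed set

$$\bigcup_{i\text{ odd}}(C_i\setminus\operatorname{int}C_{i+1}).\tag{3.1}$$

For a strict nest this is exactly the CoRD region of $C_1\supset\operatorname{int}C_2\supset C_3\supset\cdots$. For an arbitrary CoRD region, a net that traces the closures of its polytopes classifies every point of $X\setminus Z$ correctly.

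**Main Lemma.** *Suppose that $\sigma$-nets $u_0,\dots,u_p$ and a constant $K\ge0$ satisfy the following conditions within $X$, for every $i$:*

1. *$u_i=0$ on $C_{i+1}$ and on $\partial C_1\cup\dots\cup\partial C_i$;*
2. *$u_i>0$ on $T_i$;*
3. *$|u_l|\le Ku_i$ on $T_i$ for all $l>i$.*

*Then some $\sigma$-net traces the nest on $X$.*

**Proof.** Take $L>K+1$ and $f=\sum_l(-1)^{l+1}L^{-l}u_l$. On $C_i$ the terms with $l<i$ vanish, because $C_i\subset C_{l+1}$. On $\partial C_i$ the remaining terms vanish too. On $T_i$ the terms with $l>i$ have total absolute value at most $KL^{-i}u_i/(L-1)<L^{-i}u_i$. Hence $f$ has the sign $(-1)^{i+1}$ there. ∎

**Remark.** Letting outer polytopes outweigh inner ones is the mechanism behind [9] and [10]. For threshold neurons, the analogue of condition 3 is automatic. Here both sides tend to zero at the edge of a shell, and we must control the rates. We force vanishing by iterated differences whose steps are the affine functions that define the facets. This is a form of the "cube" construction of discrete tomography; see [5].

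**Main Theorem.** *Let $\sigma$ be piecewise analytic.*

(a) *If $\sigma$ has a jump, then every CoRD region is implemented by a $\sigma$-net on any given compact set.*

(b) *Let $\sigma$ be continuous and $n\ge2$. Every strict nest in $\mathbb R^n$ can be traced by a $\sigma$-net on every compact set if and only if $\sigma$ has an onset.*

(c) *Let $\sigma$ be continuous and $n\ge4$. Every nest in $\mathbb R^n$ can be traced by a $\sigma$-net on every compact set if and only if $\sigma$ has onsets of arbitrarily high order.*

*The conditions in (b) and (c) are sufficient for every $n\ge1$.*

**Proof.** *Part (a).* By [9], the region $S$ is implemented by an $s_0$-net. This net takes finitely many values. After adding a small constant, it is at least some $\gamma>0$ on $S$ and at most $-\gamma$ off $S$. We may therefore replace $s_0$ by any function that is uniformly close enough to it on the arguments that occur. If $\sigma$ jumps by $J\ne0$ at $t_0$, then $(\sigma(t_0+\eta t)-\sigma(t_0-))/J$ tends to $s_0(t)$ uniformly on bounded intervals as $\eta\downarrow0$. This proves (a).

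For the two sufficiency proofs, fix a nest and a compact set $X$. All estimates are for $x\in X$, with constants independent of $x$. Choose finite sets $\emptyset=Y_0\subset Y_1\subset\dots\subset Y_p$ of nonconstant affine functions with

$$C_i=\{x: y(x)\ge0\text{ for all }y\in Y_i\},$$

and let $Y_{p+1}=Y_p\cup\{-1\}$. Every $y\in Y_i$ is positive on $\operatorname{int}C_i$. At each point of $\partial C_1\cup\dots\cup\partial C_i$, some $y\in Y_i$ vanishes. Put

$$d_i(x)=\max\bigl(\{0\}\cup\{-y(x):y\in Y_{i+1}\}\bigr).$$

Then $d_i$ vanishes exactly on $C_{i+1}$. At each point of $T_i$ it equals $|y|$ for some $y\in Y_{i+1}\setminus Y_i$.

*Sufficiency in (c).* Put $k_{-1}=1$. For $i=0,\dots,p$ in turn, let $r_i=k_{i-1}|Y_i|$ and choose an onset $\rho_i$ of order $k_i>\max(r_i,k_{i-1})$. Let $h_i(x)$ be the list of length $r_i$ in which each $y(x)$, $y\in Y_i$, is repeated $k_{i-1}$ times. Define

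$$u_i(x)=\sum_{y\in Y_{i+1}}\bigl(\nabla_{h_i(x)}\rho_i\bigr)(-y(x)).$$

When the differences are expanded, every argument of $\rho_i$ is affine in $x$. So $u_i$ is a $\sigma$-net.

For $x\in X$ these arguments lie in a bounded interval. Replace $\rho_i(t)$ by $\rho_i(\eta t)$ with $\eta$ small. Then, on that interval, $\rho_i$ vanishes for $t\le0$, is of class $C^{r_i}$, and satisfies $\rho_i^{(r_i)}(t)\asymp t_+^{k_i-r_i}$. By (2.1),

$$|u_i|\lesssim\prod_{y\in Y_i}|y|^{k_{i-1}}\quad\text{on }X.\tag{3.2}$$

On $C_i$ all the steps are nonnegative. By (2.1), each summand of $u_i$ is then comparable to the same difference of $t_+^{k_i}$. So it is nonnegative, and it is zero if $y(x)\ge0$. Thus $u_i=0$ on $C_{i+1}$, which with (3.2) gives condition 1.

Now apply (2.2) to a summand with $-y=d_i>0$. Since $\min(a,b)\gtrsim ab$ for bounded $a,b\ge0$, we obtain

$$u_i\gtrsim d_i^{\,k_i}\prod_{y\in Y_i}y^{k_{i-1}}>0\quad\text{on }T_i.\tag{3.3}$$

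This is condition 2. Finally let $l>i$. At a point of $T_i$, the product in (3.2) for $u_l$ contains all the factors $y\in Y_i$ and a further factor equal to $d_i$. Each has exponent $k_{l-1}\ge k_i>k_{i-1}$, and all factors are bounded. Hence (3.3) gives condition 3, and the Main Lemma applies.

*Sufficiency in (b).* Let the nest be strict. If the germ of the given onset is not a polynomial, Lemma 1(b) gives onsets of unbounded order, and the preceding construction applies. Otherwise, by the same lemma, it suffices to trace the nest with the activation $\rho(t)=t_+^k$ for some $k\ge1$. We shall imitate an onset of high order by averaging dilates of $\rho$.

Fix $i$, and write $Y=Y_i$, $m=|Y|$ and $d=d_i$. If $m=0$, take $u_i=\sum_{y\in Y_{i+1}}(-y)_+^k$. This satisfies condition 1, and $u_i\ge d^k$.

Suppose $m\ge1$, and put $Q=C_i\cap X$ and $\mu=\min_{y\in Y}y$. We construct a $\rho$-net $u_i$ such that

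$$u_i=0\text{ on }C_{i+1}\cap X,\qquad |u_i|\lesssim|y|^k\ \ (y\in Y),\qquad u_i\gtrsim\min(\mu,d)^k\text{ on }Q.\tag{3.4}$$

Let $h(x)$ list each $y(x)$, $y\in Y$, exactly $k$ times. For an affine function $\lambda$ and a probability measure $\nu$ on $(0,1]$, put

$$N^\nu_\lambda(x)=\int\bigl(\nabla_{h(x)}\rho\bigr)(s\lambda(x))\,d\nu(s),\qquad \kappa(\nu)=\int s^k\,d\nu(s)>0 .$$

When $\nu$ has finite support, $N^\nu_\lambda$ is a $\rho$-net. We need three facts about these functions.

First, let $B=2^{k(m-1)}k!$, and suppose that $\nu$ and $\nu'$ differ by at most $\varepsilon$ on every interval. Then for each $y\in Y$,

$$|N_\lambda^\nu|\le B|y|^k,\qquad |N^\nu_\lambda-N^{\nu'}_\lambda|\le B\varepsilon|y|^k.\tag{3.5}$$

To see this, fix $x$ and write $N^\nu_\lambda=\nabla_hE(0)$, where $E(t)=\int\rho(s\lambda+t)\,d\nu(s)$. The function $E^{(k-1)}$ is Lipschitz, and

$$E^{(k)}(t)=k!\,\nu\{s:s\lambda+t>0\}\quad\text{almost everywhere}.$$

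Apply (2.1) to the $k$ differences with step $y$, and allow a factor $2$ for each other difference. This gives the first bound. Replacing $\nu$ by $\nu-\nu'$ gives the second.

Second,

$$N^\nu_\lambda=\kappa(\nu)\lambda_+^k\quad\text{at points of }Q\text{ where }\lambda\le\mu,\tag{3.6}$$

because every shifted argument of $\rho$ is then at most $0$.

Third, let $\nu_0$ have density $(km+1)(1-s)^{km}$, and let $q=km+k+1$. For $\lambda>0$ and $\tau\ge0$, the beta integral gives

$$\int(s\lambda-\tau)_+^k\,d\nu_0(s)=\kappa(\nu_0)\,\lambda^{k-q}(\lambda-\tau)_+^q .$$

Lemma 2, with $r=km$, therefore shows that

$$N^{\nu_0}_\lambda\asymp\lambda^k\prod_{y\in Y}\min(1,y/\lambda)^k\quad\text{on }Q\cap\{\lambda>0\}.\tag{3.7}$$

Together with (3.6), this shows that $N^{\nu_0}_\lambda\ge0$ on all of $Q$.

By strictness, $\mu>0$ on $C_{i+1}$, so $\mu$ and $d$ have no common zero in $Q$. By compactness, choose $\delta>0$ with $\max(\mu,d)>\delta$ on $Q$. Then choose $\beta\in(0,1]$ with $\beta(y+k+1)\le\delta$ on $Q$ for all $y\in Y$. For $M\ge1$ define

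$$u^\nu=\sum_{y\in Y}\sum_{b=0}^{k+1}(-1)^b\binom{k+1}{b}N^\nu_{\beta(y+b)}\;+\;M\sum_{y\in Y_{i+1}}N^\nu_{-y}.\tag{3.8}$$

Consider first the points of $Q$ with $d\le\delta$. There $\mu>\delta$, so (3.6) applies to every term of (3.8). Each sum over $b$ is then a difference of order $k+1$ of a polynomial of degree $k$ in $b$, and so vanishes. Hence, for every $\nu$,

$$u^\nu=M\kappa(\nu)\sum_{y\in Y_{i+1}}(-y)_+^k\quad\text{on }Q\cap\{d\le\delta\}.\tag{3.9}$$

This is zero on $C_{i+1}\cap X$ and is at least $\kappa(\nu)d^k$.

Next consider the points of $Q$ with $d>\delta$, and take $\nu=\nu_0$. The terms of (3.8) form three groups.

* The terms with $b=0$ are nonnegative. By (3.6), one with $y=\mu$ equals $c\mu^k$, where $c=\kappa(\nu_0)\beta^k$.
* The terms with $b\ge1$ have $\lambda\ge\beta$. By (3.7), their total absolute value is $\lesssim\prod_{y\in Y}y^k$.
* The terms of the last sum are nonnegative. By (3.7), one with $-y=d>\delta$ is $\gtrsim\prod_{y\in Y}y^k$.

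Fix $M$ so large that the third group outweighs the second. Then $u^{\nu_0}\ge c\mu^k$ on $Q\cap\{d>\delta\}$.

Now let $\nu$ give mass $1/N$ to the $j/N$ quantile of $\nu_0$, for $j=1,\dots,N$. It differs from $\nu_0$ by at most $2/N$ on every interval. Apply (3.5) at each point with a $y$ attaining the minimum $\mu$. For large $N$ we get $u^\nu\ge\frac c2\mu^k$ on $Q\cap\{d>\delta\}$. With (3.5) and (3.9), this shows that the net $u_i=u^\nu$ satisfies (3.4).

Conditions 1 and 2 follow from (3.4). For condition 3, let $l>i$. At a point of $T_i$, each of $\mu$ and $d$ equals $|y|$ for some $y\in Y_{i+1}\subset Y_l$. So the upper bound in (3.4), applied to $u_l$, gives

$$|u_l|\lesssim\min(\mu,d)^k\lesssim u_i .$$

When $m=0$ the same argument works with $d$ alone. The Main Lemma now completes the construction.

*Necessity in (b).* Let $f$ trace the single polytope $[0,1]^n$ on $[-1,2]^n$, or merely implement it there. By continuity, $f=0$ on the boundary of the cube. Since $n\ge2$, the one-input net $f(t,0,\dots,0)$ vanishes on $[0,1]$, and it is negative at $t=2$. Lemma 1(a) gives an onset.

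*Necessity in (c).* Suppose that all onsets have order at most $k$, where $k\ge1$. Suppose also that $f$ traces, on $[-1,1]^n$, the nest

$$C_i=\{0\le ix_2\le x_1\}\quad(1\le i\le k+1),\qquad C_{k+2}=C_{k+1}\cap\{x_3\le0,\ x_4\le0\}.$$

Let $g(x_1,x_2,x_3)=f(x_1,x_2,x_3,0,\dots,0)$ and $W=\{(x_1,x_2):0<(k+1)x_2<x_1<1\}$. Then $g$ vanishes on the rectangles (2.3). It also vanishes on the open set $U=W\times(-1,0)$, which corresponds to part of $\partial C_{k+2}$. It has no zero on $W\times(0,1)$, which corresponds to part of $T_{k+1}$.

Let $x$ lie off the creases of $g$, and let $v\in U-x$. The one-input net $g(x+tv)$ vanishes near $t=1$. By Lemma 1(c), it is piecewise polynomial of degree at most $k$, so $\partial_v^{k+1}g(x)=0$. Since $v$ ranges over an open set, all derivatives of $g$ of order $k+1$ vanish at $x$.

Lemma 3 now gives $-1<z<0<z'<1$ with $g(\cdot,\cdot,z)=g(\cdot,\cdot,z')$ near the origin. But $W$ contains points arbitrarily near the origin, and on $W$ the first function is zero while the second is not. This contradiction finishes the proof. ∎

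Compactness can often be dropped. Call a one-input $\sigma$-net a *ramp* if it is nondecreasing, zero on $(-\infty,0)$, positive on $(0,\infty)$, and continuous when restricted to $[0,\infty)$.

**Corollary A.** *Let the piecewise analytic activation $\sigma$ have a ramp $\rho$.*

(a) *If $\rho$ is bounded and $\rho(0)>0$, then every CoRD region is implemented on $\mathbb R^n$ by a $\sigma$-net.*

(b) *If $\sigma$ is continuous, then every strict nest with $C_1$ bounded is traced on $\mathbb R^n$ by a $\sigma$-net. If in addition the germ of $\rho$ is not a polynomial, the nest need not be strict.*

**Proof.** (a) As in the theorem, it suffices to approximate $s_0$ uniformly, now on all of $\mathbb R$. For this it is enough to approximate $g=\rho-\rho(0)s_0$, which is continuous and nondecreasing, with limits $0$ and $\Gamma$. We may assume $\Gamma>0$. Choose $t_j$ with $g(t_j)=j\Gamma/N$ for $0<j<N$. The usual staircase $(\Gamma/N)\sum_js_0(t-t_j)$ is within $\Gamma/N$ of $g$.

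Replace each $s_0(t-t_j)$ by $\rho(\Lambda(t-t_j))/\rho(\infty)$. Each changes by at most $1$, and for large $\Lambda$ at most one changes by more than $1/N$ at any given $t$. The total error is at most $3\Gamma/N$.

(b) Let $\|\cdot\|$ be the maximum norm, and take $R>0$ with $C_1\subset\{\|x\|\le R\}$. The ramp $\rho$ is an onset of the activation $\rho$. By the Main Theorem and Lemma 1(b), some $\rho$-net $f$ traces the nest on $\{\|x\|\le R+1\}$. By monotonicity, there is $A\ge1$ with $|f(x)|\lesssim\rho(A\|x\|)$ for $\|x\|\ge R+1$. The net

$$v(x)=\sum_{j=1}^n\sum_\pm\rho\bigl(A(R+1)(\pm x_j-R)\bigr)$$

is nonnegative, vanishes for $\|x\|\le R$, and is at least $\rho(A\|x\|)$ for $\|x\|\ge R+1$. So $f-Mv$ traces the nest on $\mathbb R^n$ for large $M$. ∎

The case $\sigma=\rho=s_0$ of (a) is the theorem of [9]. Ramps for some continuous activations are listed below. The last column refers to bounded nests, traced on all of $\mathbb R^n$.

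| Activation $\sigma$ | Ramp | Germ | Nests traced |
|---|---|---|---|
| $t_+^k$, $k\ge1$ | $\sigma(t)$ | $t^k$ | all strict nests |
| leaky ReLU $\max(t,\alpha t)$, $0<\alpha<1$ | $\sigma(t)+\alpha\sigma(-t)$ | $(1-\alpha^2)t$ | all strict nests |
| hard tanh | $1+\sigma(t-1)$ | $t$ | all strict nests |
| ELU ($t$ for $t\ge0$, else $e^t-1$) | $1+\sigma(-t)-\sigma(1-t)$ | $e^{-t}-1+t$ | all nests |
| softsign $t/(1+\lvert t\rvert)$ | $1+\sigma(-t)-2\sigma(1-2t)$ | $2t^2/(1-t^2)$ | all nests |

An analytic activation, such as the logistic function, has no onset.

Finally, the restrictions in the continuous case do not come from our definition of tracing.

**Corollary B.**

(a) *Let $\sigma$ be continuous and piecewise polynomial of degree at most $k$. Some CoRD region in $\mathbb R^3$ is not implemented on $[-1,1]^3$ by any $\sigma$-net, even up to a null set.*

(b) *The closed CoRD region $\bigl([-2,2]^2\times[0,2]\bigr)\setminus\bigl((-1,1)^2\times(1,2]\bigr)$ is not implemented on $[-3,3]^3$ by any net with a continuous activation, piecewise analytic or not.*

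**Proof.** (a) Take $C_i=\{0\le ix_2\le x_1\}$ for $1\le i\le k+2$, and $C_{k+3}=C_{k+2}\cap\{x_3\le0\}$. Suppose a net $g$ is correct almost everywhere in the cube. By continuity it is nonnegative on the odd shells and nonpositive on the even shells there, so it vanishes on the rectangles (2.3).

The plane $x_3=0$ divides $\operatorname{int}C_{k+2}$ into an odd and an even shell. By Fubini's theorem, almost every horizontal slice of the even one has $g<0$ almost everywhere within the cube. Comparing such a slice with a slice of the odd shell contradicts Lemma 3.

(b) Suppose $f$ implements the region. Then $g=f(\cdot,\cdot,2)$ vanishes on $[-2,2]^2\setminus(-1,1)^2$ and is negative on $(-1,1)^2$. Write $g(x)=\sum_{j=1}^Ng_j(w_j\cdot x)$ with nonzero, pairwise nonparallel $w_j$. Convolve with a nonnegative mollifier of small support. We may then assume that the $g_j$ are smooth, that $g(0)<0$, and that $g$ vanishes near the boundary of $\Sigma=[-\frac32,\frac32]^2$.

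We use a standard device for ridge functions [7]. Differentiate once in a direction perpendicular to each $w_l$ with $l\ne j$. What remains is a nonzero multiple of $g_j^{(N-1)}(w_j\cdot x)$. This vanishes on $\partial\Sigma$, where $w_j\cdot x$ takes every value that it takes on $\Sigma$. Hence $g$ is a polynomial on $\Sigma$. It vanishes on an open subset of $\Sigma$, so $g(0)=0$, a contradiction. ∎

We do not settle the necessity in part (c) of the Main Theorem for $n=2$. For $n=3$ we settle it only when $\sigma$ has no onset or is covered by Corollary B(a).
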